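# Local Minima of the $L_1$-Penalized Normal Loglikelihood: Characterization, Number and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_1$-penalized normal loglikelihood for a sparse Cholesky factor splits into nonconvex regression problems. Chang and Tsay gave a test for their local minimizers along the lasso path. We give an exact test for all points with nonzero residual, valid for any design and any ties, which also corrects a boundary case of theirs. For full-rank designs with $p$ predictors, each support carries at most one local minimizer, and the largest possible number of local minimizers lies between $2^{p-1}+1$ and $2^p$. There is a sharp threshold in the uncentered coefficient of determination $R^2$. If $R^2\le1/2$, the locally optimal fit is unique and can be found to any accuracy in polynomial time. Arbitrarily close above $1/2$, the lower bound holds and minimization to a tolerance given in binary is NP-hard. For an $m\times m$ covariance matrix with unit weights, $n\ge m$ observations and penalty $\xi>2n$, the largest number of local minimizers over full-rank data is $2^{m^2/2-O(m^{3/2})}$. In contrast, when $R^2<1$, the number of extra locally optimal fits of one regression, integrated over the log penalty, obeys a sharp bound that depends only on $R^2$.

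*Key words:* Covariance matrix estimation, $L_1$ penalty, Lasso path, Local minima, Modified Cholesky decomposition, NP-hardness

## 1. Introduction

The modified Cholesky decomposition of Pourahmadi [14] turns the estimation of an $m\times m$ covariance matrix into $m-1$ regressions. Huang et al. [7] obtained a sparse Cholesky factor by adding an $L_1$ penalty to the normal loglikelihood. Because the residual variances are estimated together with the coefficients, their criterion is not convex. One would like to know which points are local minimizers, how many there are, and whether the best one can be found.

The nonconvexity has been noticed in several settings. Park and Casella [13] showed by example that a Laplace prior which does not scale with the error variance can give a bimodal posterior. Städler et al. [15] changed the penalty to obtain a convex problem, and the square-root or scaled lasso [1, 16] is another convex alternative. Khare et al. [8] showed that the criterion of Huang et al. is unbounded below when $n<m$, and also replaced it by a convex one.

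The closest work on the original criterion is Proposition 2.1 of Chang and Tsay [3]. For a full-rank design with at most one tie at a time, it selects the local minimizers from the lasso path by a quadratic inequality. It allows at most one on each linear piece of the path. Mairal and Yu [10] proved that the worst-case number of pieces for $p$ predictors is $(3^p+1)/2$. To our knowledge, no better general bound on the number of local minimizers has been published, and the complexity of the global problem has not been determined.

We first replace the test of [3] by an exact one that needs no assumption on rank or ties (Theorem 2.1). It shows that local minimizers with the same support have the same fit, whatever their signs, so the bound falls to $2^p$ (Theorem 2.2). This is sharp within a factor of two (Theorem 3.1). For the full covariance problem with unit weights and a large penalty, the resulting exponent $m^2/2$ is also sharp (Theorem 3.2).

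The value $R^2=1/2$ separates two regimes. At or below it, the locally optimal fit is unique and bisection finds it. Any fixed distance above it, there can be more than $2^{p-1}$ local minimizers, and high-accuracy minimization is NP-hard (Theorem 4.1). However, when $R^2<1$, a very large number of local minimizers can occur only for a small set of penalties (Theorem 2.3).

Section 2 contains the characterization and the upper bounds. Section 3 gives the lower bounds, and Section 4 treats computation. Section 5 discusses what remains open.

## 2. Characterization of the Local Minimizers

### 2.1. The Criterion and the Lasso Path

Let $y_1,\dots,y_m\in\mathbb R^n$ be the data vectors and $Y_j=[y_1,\dots,y_{j-1}]$. After the variances are profiled out, the criterion of Huang et al. [7] is
$$\sum_{j=2}^m\Big\{n\log\|y_j-Y_j\phi_j\|^2+\xi\|\phi_j\|_1\Big\}.\tag{1}$$
Divided by $n$, each term has the form
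$$g(\beta)=\log\|y-X\beta\|^2+2\kappa\|\beta\|_1,\qquad \kappa=\frac{\xi}{2n}>0,\tag{2}$$
where $y\ne0$ and $X=[x_1,\dots,x_p]$ is $n\times p$. Positive penalty weights can be absorbed by rescaling the columns. Only points with nonzero residual are counted as local minimizers.

Let $N(\xi)$ be the number of distinct fits $X\beta$ among the local minimizers. If $X$ has full column rank, this is the number of local minimizers. Multiplying $y$ by $c>0$ has the same effect on $N$ as multiplying $\xi$ by $c$. We write $\Pi$ for Euclidean projection, and put
$$a_0=\min_\beta\|y-X\beta\|^2,\qquad R^2=1-a_0/\|y\|^2.$$

The lasso at $\gamma>0$ minimizes $\|y-X\beta\|^2+2\gamma\|\beta\|_1$. A vector with residual $r$ solves it if and only if
$$|x_k'r|\le\gamma\ \text{ for all }k,\qquad x_k'r=\gamma\,\mathrm{sign}(\beta_k)\ \text{ if }\beta_k\ne0.\tag{3}$$
All solutions have the same residual, namely (see [17])
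$$r(\gamma)=\gamma\,\Pi_{P(X)}(y/\gamma),\qquad P(X)=\{\theta:|x_k'\theta|\le1\text{ for all }k\}.\tag{4}$$
Define
$$\rho(\gamma)=\|r(\gamma)\|^2,\qquad H(\gamma)=\gamma-\kappa\rho(\gamma).$$
The projection in (4) lies in the relative interior of a given face for an interval of $\gamma$. There it equals the projection on the affine hull of that face. Hence $(0,\infty)$ splits into finitely many intervals, on each of which
$$\rho(\gamma)=a+b\gamma^2,\qquad a\ge a_0,\quad b\ge0.\tag{5}$$
The function $\rho$ is continuous and nondecreasing, and it equals $\|y\|^2$ for large $\gamma$.

### 2.2. An Exact Test

Take $\beta$ with residual $r\ne0$, and put $\rho=\|r\|^2$ and $\gamma=\kappa\rho$. Call $\beta$ *stationary* if it solves the lasso at this $\gamma$. In that case let $\mathcal A$ be its support, $\mathcal E=\{k:|x_k'r|=\gamma\}$ and $s_k=\mathrm{sign}(x_k'r)$. Define
$$\mathcal C=\{u:\ u_k=0\text{ for }k\notin\mathcal E,\ \ s_ku_k\ge0\text{ for }k\in\mathcal E\setminus\mathcal A\},$$
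$$\mathcal K=X\mathcal C,\qquad M_\pm=\|\Pi_{\mathcal K}(\pm r)\|^2.$$
The numbers $M_\pm$ come from two sign-constrained least squares fits. Such fits are also used to continue the lasso path through ties [2].

**Theorem 2.1.** *For any $X$ and any $\beta$ with nonzero residual, the following are equivalent.*

(a) *$\beta$ is a local minimizer of $g$.*

(b) *$\beta$ is stationary, $2M_+\le\rho$ and $2M_-<\rho$.*

(c) *$\beta$ is stationary, and $H$ is negative immediately to the left of $\gamma$ and positive immediately to the right.*

*Moreover, the zeros of $H$ in $(0,\infty)$ are isolated.*

*Proof.* We have $g(\beta+u)-g(\beta)=\Phi(Xu)+2\kappa d(u)$, where
$$\Phi(z)=\log\frac{\|r-z\|^2}{\rho}+\frac{2r'z}{\rho},\qquad d(u)=\|\beta+u\|_1-\|\beta\|_1-\frac{r'Xu}{\gamma}.$$
The function $\Phi$ is smooth near $0$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. The function $d$ is convex, with $d(0)=0$. Thus (a) forces $d\ge0$, which is (3). We may therefore assume that $\beta$ is stationary.

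For small $u$,
$$d(u)=\sum_{k\notin\mathcal A}\big(|u_k|-u_kx_k'r/\gamma\big),$$
which vanishes on $\mathcal C$. Obtain $u^\circ\in\mathcal C$ from $u$ by setting to zero the coordinates that violate the constraints of $\mathcal C$. Then $\|u-u^\circ\|_1=O(d(u))$, so $\Phi(Xu)\ge\Phi(Xu^\circ)-o(1)\,d(u)$. Hence (a) holds if and only if $\Phi(Xu)\ge0$ for all small $u\in\mathcal C$.

With $t=r'z/\rho$, the inequality $\Phi(z)\ge0$ reads
$$\|z\|^2/\rho\ \ge\ e^{-2t}-1+2t.\tag{6}$$
The right side is $2t^2+O(|t|^3)$. It is at most $2t^2$ for $t\ge0$, and strictly larger than $2t^2$ for $t<0$. Also, $M_\pm$ is the maximum of $(r'z)^2$ over $z\in\mathcal K$ with $\|z\|\le1$ and $\pm r'z\ge0$. Therefore the inequalities in (b) imply (6) for all small $z\in\mathcal K$. If one of them fails, then (6) fails near $0$ on a maximizing ray. This proves that (a) and (b) are equivalent.

Next write $z_\pm=\Pi_{\mathcal K}(\pm r)=Xu_\pm$ with $u_\pm\in\mathcal C$. The optimality conditions of this projection give $s_kx_k'(\pm r-z_\pm)\le0$ for $k\in\mathcal E$, with equality if $k\in\mathcal A$ or $(u_\pm)_k\ne0$. By (3), $\beta+hu_\pm$ solves the lasso at $(1\mp h)\gamma$ for small $h>0$. Since $r'z_\pm=\pm M_\pm$,
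$$H\big((1\mp h)\gamma\big)/\kappa=\mp h(\rho-2M_\pm)-h^2M_\pm.$$
This shows that (b) and (c) are equivalent. The right side is nonzero for small $h>0$. Every zero of $H$ comes from a stationary point, so the zeros are isolated. □

Thus $N(\xi)$ is the number of upward crossings of zero by $H$. In particular,
$$\gamma_1<\gamma_2,\quad H(\gamma_1)<0<H(\gamma_2)\ \Longrightarrow\ \text{some local minimizer has }\gamma\in(\gamma_1,\gamma_2).\tag{7}$$

When $\mathcal E=\mathcal A$, the cone $\mathcal K$ is the span of the active columns. Then (b) says that *the residual sum of squares is less than twice that of the least squares refit on the support*.

In this case Proposition 2.1 of [3] states the same condition with equality allowed, and equality must be excluded. Take $X=(1,0)'$, $y=(2,1)'$ and $\xi=2$. For $\beta>0$,
$$g'(\beta)=\frac{(\beta-1)^2}{1+(2-\beta)^2}.$$
The point $\beta=1$ passes the test of [3], but it is an inflection point.

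### 2.3. Upper Bounds

**Theorem 2.2.** *Let $X$ be arbitrary.*

(i) *Two local minimizers whose active columns span the same subspace have the same fit. In particular, $N(\xi)\le2^p$.*

(ii) *If $R^2\le1/2$, then for every $\xi$ the function $H$ has exactly one zero, and $N(\xi)=1$.*

*Proof.* (i) Let $V$ be the common span and $a=\|y-\Pi_Vy\|^2$. For either minimizer put $z=\Pi_Vr=\Pi_Vy-X\beta$, so that $\rho=a+\|z\|^2$. Since $V\subset\mathcal K$, we have $\|z\|^2\le M_-<\rho/2$, that is, $\|z\|^2<a$.

On this ball the smallest eigenvalue of the Hessian of $\log(a+\|z\|^2)$ is $2(a-\|z\|^2)/(a+\|z\|^2)^2>0$. If the two fits differed, $g$ would be strictly convex on the segment joining the minimizers. Its endpoints could not both be local minima.

(ii) At a stationary point, $\rho\le\|y\|^2\le2a_0$. Since $\mathcal K$ lies in the column space of $X$,
$$M_\pm\le\rho-a_0\le\rho/2.$$
The last inequality is strict unless $\rho=\|y\|^2$. In that case $\beta=0$, so $r'z\ge0$ on $\mathcal K$ and $M_-=0$. Hence every zero of $H$ is an upward crossing. As $H$ is negative near $0$ and positive for large $\gamma$, it has exactly one zero. □

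The next bound involves neither $n$ nor $p$.

**Theorem 2.3.** *For any $X$ and $y$ with $1/2<R^2<1$,*
$$\int_0^\infty\{N(\xi)-1\}\,\frac{d\xi}{\xi}\ \le\ \frac12\log\frac1{4R^2(1-R^2)}.$$
*Equality holds when $p=1$.*

*Proof.* Let $\chi(\gamma)=\log\{\gamma/\rho(\gamma)\}$. Then $N(\xi)$ counts the upward crossings of the level $\log\kappa$ by $\chi$. By (5) and $a_0>0$, the function $\chi$ runs from $-\infty$ to $\infty$ in finitely many strictly monotone pieces. Except at finitely many levels, there is one more upward crossing than downward crossing. The integral therefore equals the total decrease of $\chi$ over its decreasing pieces.

On such a piece $b\gamma^2\ge a$, so $\rho\ge2a_0$, and
$$-d\chi=\Big(\frac1\rho-\frac1{2(\rho-a)}\Big)d\rho\le\Big(\frac1\rho-\frac1{2(\rho-a_0)}\Big)d\rho.$$
The last integrand is nonnegative for $\rho\ge2a_0$. Its integral over $[2a_0,\|y\|^2]$ is the stated bound. If $p=1$, one decreasing piece with $a=a_0$ covers this whole range. □

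Normal noise supplies the averaging even when the penalty is fixed.

**Corollary 2.1.** *Fix $\xi$ and a design $X$ of rank less than $n$. Let $y\sim\mathcal N(\mu,\sigma^2I)$ and $\nu=n+\|\mu\|^2/\sigma^2$. Then $\mathrm E\,N(\xi)\le1+C\sqrt\nu\log(e+\nu)$ for an absolute constant $C$.*

*Proof.* Write $y=e^t\omega$ with $\|\omega\|=1$, and let $\pi(t,\omega)$ be the joint density. Put $\Lambda=\frac12\log(\|y\|^2/a_0)$, which depends only on $\omega$. Scaling $y$ is equivalent to scaling $\xi$, so Theorems 2.2(ii) and 2.3 give $\int(N-1)\,dt\le\Lambda$.

We have $\sup_t\pi\le\frac12\int|\partial_t\pi|\,dt$. The score $\partial_t\log\pi=n-y'(y-\mu)/\sigma^2$ has mean zero and variance $2n+\|\mu\|^2/\sigma^2\le2\nu$. The Cauchy–Schwarz inequality yields
$$\mathrm E(N-1)\le\tfrac12(2\nu\,\mathrm E\Lambda^2)^{1/2}.$$
For a unit vector $f$ orthogonal to the columns of $X$,
$$0\le2\Lambda\le\log(e+\|y\|^2/\sigma^2)+\log_+\{\sigma^2/(f'y)^2\}.$$
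The first term has second moment at most $\log^2(e+\nu)$, because $\log^2(e+x)$ is concave. The second has a bounded second moment, because $f'y/\sigma$ has density at most one. □

## 3. The Worst-Case Number of Local Minimizers

### 3.1. Oscillating Pairs

For a finite set $S$ of vectors, define $P(S)$ as in (4). We use two facts.

First, $\theta=\Pi_{P(S)}(z)$ if and only if $\theta\in P(S)$ and
$$z-\theta=\sum_{x\in S}\beta_xx\quad\text{for some coefficients with }\ \beta_x\,x'\theta=|\beta_x|.\tag{8}$$

Second, $\Pi_{P(S)}(z)$ is continuous in $(S,z)$. Indeed, a point of $P(S)$ remains feasible after a small change in $S$ if it is shrunk slightly toward $0$. Every limit of the perturbed projections is therefore a nearest point of $P(S)$.

Let $S$ consist of $k$ linearly independent vectors, and let $v\in\mathrm{span}(S)$. Put
$$\theta(s)=\Pi_{P(S)}(sv)\in\mathrm{span}(S),\qquad F(s)=v'\theta(s).$$
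Call $(S,v)$ *oscillating* if, for some constants $q$ and $\ell$, the function
$$\psi(s)=F(s)+s^2/2-qs-\ell$$
has signs $+,-,+,\dots,-,+$ at $2^{k+1}+1$ increasing points, called the test points. The pair $(\emptyset,0)$ is oscillating, with $q=0$ and $\ell=1$. By continuity, the property survives small perturbations.

The next lemma adds a column of the form used by Mairal and Yu [10], which makes the path repeat itself with reversed signs. The additional step here is to tune the column so that both copies oscillate about one parabola.

**Lemma 3.1.** *Let $(S,v)$ be oscillating, and let $f$ be a unit vector orthogonal to $S$. There are arbitrarily short vectors $x\in\mathrm{span}(S,f)$ such that $(S\cup\{x\},\tilde v)$ is oscillating for some $\tilde v$.*

*Proof.* For large $D=\delta^2$, set
$$\omega=\frac12-\frac qD,\qquad\alpha=\frac1{\omega(1-\omega)D^2},\qquad x=\alpha(v+\omega\delta f),\qquad\tilde v=v+\delta f.$$
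Then $x\to0$ as $D\to\infty$. Define $\tilde F$ and $\tilde\psi$ for the new pair, using the constants $q+D$ and $\ell$. Let $s$ be one of the old test points.

The projection of $s\tilde v$ on $P(S)$ is $\theta(s)+s\delta f$. Its inner product with $x$ is $\alpha\{F(s)+\omega Ds\}$, which tends to $0$. So for large $D$ it is also the projection on $P(S\cup\{x\})$. Hence $\tilde F(s)=F(s)+Ds$ and $\tilde\psi(s)=\psi(s)$.

For the second copy, put
$$z=\frac{1/\alpha+F(s)}{\omega\delta},\qquad\tilde\theta=-\theta(s)+zf,\qquad\Delta=\frac{\omega s}{1-\omega}+\frac{F(s)}{\omega(1-\omega)D},\qquad t=D+\Delta.$$
Then $x'\tilde\theta=1$ and $(1-\omega)t=\omega s+z/\delta$. It follows that
$$t\tilde v-\tilde\theta=-\{sv-\theta(s)\}+\frac{t+s}{\alpha}\,x.$$
Since $t+s>0$ for large $D$, (8) shows that $\tilde\theta$ is the projection of $t\tilde v$. Therefore
$$\tilde F(t)=(1-\omega)D^2+\frac{1-\omega}{\omega}F(s).$$
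Because $(1-\omega)D^2=D^2/2+qD$, the large terms in $\tilde\psi(t)$ cancel, and
$$\tilde\psi(t)=\frac{1-\omega}{\omega}F(s)+\frac{\Delta^2}{2}-q\Delta-\ell.$$
As $D\to\infty$, we have $\omega\to1/2$ and $\Delta\to s$, so $\tilde\psi(t)\to\psi(s)$. Thus the sign sequence occurs twice, on disjoint ranges. Dropping one of the two adjacent plus signs leaves $2^{k+2}+1$ alternating signs. □

### 3.2. A Single Regression

One more column converts the oscillations of $\psi$ into oscillations of $H$.

**Lemma 3.2.** *Let $(S,v)$ be oscillating with $|S|=k$. Let $f_1,f_2$ be orthonormal and orthogonal to $S$, and let $c>1$. Set*
$$x_0=\epsilon^3(\epsilon v+f_1),\qquad y=\epsilon(c-1-\epsilon^2q)v+cf_1+f_2,\qquad\kappa_\epsilon=\frac{\epsilon^3}{2+\epsilon^4(q^2+2\ell)}.$$
*For small $\epsilon>0$, the function $H$ for the design $S\cup\{x_0\}$, response $y$ and penalty $\kappa_\epsilon$ has signs $-,+,\dots,+,-$ at $2^{k+1}+1$ increasing values of $\gamma$. Uniformly between the first and last of these values, as $\epsilon\to0$:*

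- *the lasso coefficient of $x_0$ is $\epsilon^{-3}(c-1+o(1))$, and the others are $O(\epsilon^3)$;*
- *$\kappa_\epsilon\,y'r(\gamma)/\gamma\to(c+1)/2$.*

*Proof.* Let $s$ range over the interval spanned by the test points. All error terms below are uniform in $s$. Put
$$Z=1+\epsilon^4F(s),\qquad U=\frac{Z+\epsilon^2s}{1+\epsilon^2q},\qquad\gamma=\frac{\epsilon^3}{U},\qquad\tilde\theta=-\theta(s)+\epsilon^{-3}(Zf_1+Uf_2).$$
Then $x_0'\tilde\theta=1$, and
$$y/\gamma-\tilde\theta=-\{sv-\theta(s)\}+\epsilon^{-6}(cU-Z)\,x_0.$$
Since $cU-Z\to c-1>0$, (8) gives $\tilde\theta=r(\gamma)/\gamma$. Multiplying the display by $\gamma$ gives the lasso coefficients. Also $y'\tilde\theta=\epsilon^{-3}(c+1+o(1))$. This proves the last two claims.

Since $U-Z=\epsilon^2(s-q)+O(\epsilon^4)$,
$$\epsilon^3\,\frac{\rho(\gamma)}{\gamma}=\frac{Z^2+U^2+O(\epsilon^6)}{U}=2Z+\frac{(U-Z)^2}{U}+O(\epsilon^6)=2+2\epsilon^4F(s)+\epsilon^4(s-q)^2+O(\epsilon^6).$$
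Hence
$$\frac{H(\gamma)}{\kappa_\epsilon\gamma}=-2\epsilon\{\psi(s)+O(\epsilon^2)\}.$$
For small $\epsilon$, the values of $\gamma$ at the test points are strictly decreasing in $s$. The sign pattern follows. □

**Theorem 3.1.** *Let $n>p\ge1$, $\xi>0$ and $\eta>0$. There are a full-rank design $X$ and a response $y$ with $R^2<1/2+\eta$ such that*
$$N(\xi)\ge2^{p-1}+1,$$
*and every set of variables containing the last one is the support of a local minimizer. If $p\ge2$ and all columns must have norm $\sqrt n$, there are such data with $N(\xi)\ge2^{p-2}$.*

*Proof.* Apply Lemma 3.1 $p-1$ times to $(\emptyset,0)$, and then apply Lemma 3.2. By (7), there are $2^{p-1}$ local minimizers between the extreme test values. There is one more beyond them, because $H$ is eventually positive.

The first $2^{p-1}$ all use $x_0$. By Theorem 2.2(i) their supports differ, so every support containing $x_0$ occurs. As $\epsilon\to0$, we have $R^2\to c^2/(1+c^2)$, and we take $c$ close to $1$. Rescaling $y$ gives the prescribed $\xi$.

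For the last claim, start from this example with $p-1$ columns in $\mathbb R^{n-1}$. For large $L$, put $h_x=(L^2-\|x\|^2)^{1/2}$. Replace each $x\in S$ by $(x,h_x)$, replace $x_0$ by the two columns $(x_0,\pm h_{x_0})$, and replace $y$ by $(y,0)$. The new design has full rank and equal column norms, and $R^2$ is unchanged.

Map a new coefficient vector to an old one by adding the coefficients $b_+,b_-$ of the two copies of $x_0$. With the same $\kappa$, the new objective is at least the old objective at the image. Equality holds if $b_\pm\ge0$ and the last residual coordinate vanishes.

By Lemma 3.2, each of the $2^{p-2}$ local minimizers that use $x_0$ has $\beta_{x_0}>\sum_{x\in S}|\beta_x|$. Since $h_x/h_{x_0}\to1$, for large $L$ each has a preimage at which equality holds. That preimage is a local minimizer. Finally, rescale $X$ and $y$. □

Together with Theorem 2.2, this shows that for full-rank designs the largest number of local minimizers using a given variable is exactly $2^{p-1}$.

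### 3.3. The Covariance Matrix

The rows of (1) cannot be chosen independently, because each response is a predictor in all later rows. Nevertheless, the product of the row bounds has the right exponent.

**Theorem 3.2.** *If the data matrix has rank $m$, then (1) has at most $2^{m(m-1)/2}$ local minimizers. There is an absolute constant $C$ such that, for all $n\ge m\ge2$ and $\xi>2n$, some data matrix of rank $m$ gives at least $2^{m^2/2-Cm^{3/2}}$ local minimizers.*

*Proof.* The local minimizers of (1) are the products of those of its rows. So the upper bound follows from Theorem 2.2.

For the lower bound, note that $\kappa>1$, and fix $c\in(1,2\kappa-1)$. Put $b=\lfloor\sqrt m\rfloor$ and $J=\lfloor m/(b+3)\rfloor$. We build a list of data vectors in $J$ stages, each adding $b+3$ vectors. Some vectors are marked *free* and will be multiplied by a large number at the end. Until then, we use (4) with the constraint $x'\theta=0$ in place of $|x'\theta|\le1$ for each free $x$.

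Let $W$ be the span of the free vectors. We maintain the following property before stage $i$. There is an oscillating pair $(S,v)$ in $W^\perp$, with $|S|=(i-1)b$, such that the constraints of the list define the set $P(S)\cap W^\perp$. Initially the list is empty.

*One stage.* Choose orthonormal $f_1,f_2$ orthogonal to $S$ and $W$. Take $x_0$ and $y$ from Lemma 3.2, and multiply $y$ by $\kappa_\epsilon/\kappa$ so that the penalty becomes $\kappa$. The projections $\tilde\theta$ at the test values are unchanged. They lie in $W^\perp$, and they satisfy $|y'\tilde\theta|<1$ for small $\epsilon$, because $(c+1)/(2\kappa)<1$.

Let $W_1=W+\mathrm{span}(y,f_2)$, and let $(S_1,v_1)$ be the projection of $(S,v)$ on $W_1^\perp$. As $\epsilon\to0$, this pair tends to $(S,v)$, so it is oscillating for small $\epsilon$. The projection of $x_0$ on $W_1^\perp$ lies in $\mathrm{span}(S_1)$ and tends to $0$. The sets $P(S_1)\cap\mathrm{span}(S_1)$ are uniformly bounded. So for small $\epsilon$, the constraint $|x_0'\theta|\le1$ is redundant on $P(S_1)\cap W_1^\perp$.

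Fix such an $\epsilon$. Apply Lemma 3.1 $b$ times inside $W_1^\perp$ to extend $S_1$ by short vectors $z_1,\dots,z_b$. Append to the list
$$x_0,\quad y+z_1,\ \dots,\ y+z_b,\quad\text{and then the free vectors }y,\ f_2.$$
The constraints now define $P(S_1\cup\{z_1,\dots,z_b\})\cap W_1^\perp$, so the property is restored. A stage uses $b+2$ new dimensions, so the construction fits in $\mathbb R^n$.

*The rows of this stage.* Consider the row with response $y+z_j$, at a test value $\gamma$. If the $z_l$ are short enough, the projection of $(y+z_j)/\gamma$ on $P(S\cup\{x_0\})\cap W^\perp$ is close to $\tilde\theta$. It then satisfies $|(y+z_l)'\theta|<1$ for every $l<j$, so it is the projection (4) for this row. Hence $H$ keeps the $2^{(i-1)b+1}+1$ alternating signs of Lemma 3.2.

*Conclusion.* Multiply the free vectors by $L$. As $L\to\infty$, the true constraint sets decrease to those used above, so the projections converge. The finitely many strict signs therefore persist for large $L$. Add arbitrary vectors to reach $m$ columns, and perturb the matrix slightly to give it rank $m$. The signs again persist.

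Every row now has a local minimizer. By (7), the $b$ designated rows of stage $i$ have at least $2^{(i-1)b}$ each. The total exponent is $b^2J(J-1)/2$, which is $m^2/2-O(m^{3/2})$ because $bJ=m-O(\sqrt m)$. □

## 4. Computation

### 4.1. Approximate Minimization

The full lasso path is not needed to minimize $g$ approximately. The following grid argument is in the spirit of [10, 18].

**Proposition 4.1.** *Let $R^2<1$ and $0<\varepsilon\le1$. A vector with $g(\beta)\le\min g+\varepsilon$ can be found from at most $1+\varepsilon^{-1/2}\log\{1/(1-R^2)\}$ lasso fits. If $R^2\le1/2$, then $O(\log(2/\varepsilon))$ fits suffice. In that case, for rational data, the time is polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Let $\beta^*$ be a global minimizer. Its lasso parameter $\gamma^*=\kappa\|y-X\beta^*\|^2$ lies in $[\kappa a_0,\kappa\|y\|^2]$. Let $\beta_\gamma$ solve the lasso at $\gamma=\gamma^*e^t$. Use $\log x\le\kappa x/\gamma-1+\log(\gamma/\kappa)$, and then the optimality of $\beta_\gamma$, to get
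$$g(\beta_\gamma)\le\frac\kappa\gamma\big(\|y-X\beta^*\|^2+2\gamma\|\beta^*\|_1\big)-1+\log\frac\gamma\kappa=g(\beta^*)+e^{-t}-1+t.$$
The excess is at most $t^2$ for $|t|\le1$. So a grid of spacing $\sqrt\varepsilon$ in $\log\gamma$ suffices.

If $R^2\le1/2$, the endpoints of the interval have ratio at most $2$. By Theorem 2.2(ii), bisection on the sign of $H$ locates $\gamma^*$. Each lasso fit is a convex quadratic program, which can be solved exactly in polynomial time for rational data [9]. □

### 4.2. NP-Hardness

Just above $R^2=1/2$, polynomial dependence on $\log(1/\varepsilon)$ is impossible unless P = NP. Quadratic programming with one concave direction is known to be NP-hard [11, 12]. We encode such a problem by a Klee–Minty cube, all of whose vertices appear in one planar projection [6]. We then embed it in the unconstrained criterion (2).

**Theorem 4.1.** *Fix $\eta>0$. The following problem is NP-hard. The input is a rational full-rank design with $n>p$, a rational response with $R^2\le1/2+\eta$ and $R^2<1$, and rationals $\xi,\varepsilon>0$, all written in binary. The output is a rational $\beta$ with $g(\beta)\le\min g+\varepsilon$.*

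*Proof.* We reduce from Subset Sum [5]. Given positive integers $b_1,\dots,b_k$ and $b_0\le B=\sum_{i\ge1}b_i$, it is NP-complete to decide whether some subset of $b_1,\dots,b_k$ sums to $b_0$.

*Step 1: a quadratic problem.* Put $\zeta=1/(8B)$, $z_0=0$ and $K=k+1/2$. For $\beta=(z,u,v,f_+,f_-)\in\mathbb R^{3k+2}$, write $A\beta=d$ for the equations
$$u_i=z_i-\zeta z_{i-1},\qquad v_i=1-z_i-\zeta z_{i-1},\qquad f_\pm=\tfrac14\pm\Big(\sum_{i\ge1}b_iz_i-b_0\Big).$$
Define vectors $w\ge2\zeta$ and $\ell\ge0$, and a function $Q$, by
$$w'\beta=z_k+2\zeta\sum_{i<k}z_i+\sum_i(u_i+v_i)+f_++f_-,$$
$$\ell'\beta=2Kz_k+\sum_i\zeta^{2(k-i)}u_i,\qquad Q(\beta)=\ell'\beta+K^2-(w'\beta)^2.$$
If $A\beta=d$, then $w'\beta=z_k+K$ and $u_iv_i=u_i-z_i^2+\zeta^2z_{i-1}^2$. Telescoping gives
$$Q(\beta)=\sum_i\zeta^{2(k-i)}u_iv_i.\tag{9}$$

In a yes-instance, set $v_i=0$ for the chosen indices and $u_i=0$ for the others. Each $z_i$ is then within $\zeta$ of the corresponding indicator. This gives $\beta\in[0,1]^{3k+2}$ with $A\beta=d$ and $Q(\beta)=0$.

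In a no-instance, we claim that for $\tau\le\zeta/2$,
$$\|A\beta-d\|\le\tau,\quad\beta\ge-\tau\ \Longrightarrow\ Q(\beta)\ge\zeta^{2k}-O(k^2\tau).\tag{10}$$
Let $\bar\beta$ be the exact solution of the equations with the same $z$. Then $\bar\beta\ge-2\tau$. It follows that $|z_i|,|\bar u_i|,|\bar v_i|\le2$ and $|\sum b_iz_i-b_0|\le3/8$.

Suppose that $\min(\bar u_i,\bar v_i)\le\zeta$ for all $i$. Then every $z_i$ is within $3\zeta$ of $0$ or $1$. Rounding gives a subset sum within $3/4$ of $b_0$, and hence equal to it, which is impossible. So $\bar u_i\bar v_i>\zeta^2$ for some $i$, while all the products are at least $-4\tau$. By (9), $Q(\bar\beta)\ge\zeta^{2k}-4k\tau$. Since $Q(\beta)-Q(\bar\beta)=O(k^2\tau)$, (10) follows.

*Step 2: the regression.* Fix positive rationals $c,\bar c$ with $c^2+\bar c^2=1$ and $1/2<c^2\le\min(1/2+\eta/2,\,16/25)$. Put $\mu=2c^2-1>0$. Implied constants below depend only on $c$. Let $\sqrt\delta=\zeta^{2k+1}/(Ck^4)$, where $C$ is a large integer depending only on $c$ and $\eta$. Consider
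$$\mathrm{RSS}(\beta)=\bar c^2+(c-\delta w'\beta)^2+\delta\|A\beta-d\|^2+\delta^4\|\beta\|^2,$$
$$G(\beta)=\log\mathrm{RSS}(\beta)+\sum_i(2c\delta w_i+\mu\delta^2\ell_i)|\beta_i|.$$
After the columns are rescaled, this is (2) with $\kappa=1/2$. The data are rational and of polynomial length, $n>p$, and the last term of RSS gives full rank. Also $a_0\ge\bar c^2$ and $\|y\|^2=1+\delta\|d\|^2\le1+C^{-2}$. Hence $R^2<1$ and $R^2\le c^2+C^{-2}\le1/2+\eta$.

Put $t=w'\beta$ and $\rho_1=\bar c^2+(c-\delta t)^2$. For small $\delta|t|$,
$$\log\rho_1+2c\delta t=-\mu\delta^2t^2+O(\delta^3|t|^3).\tag{11}$$
In a yes-instance, the point from Step 1 therefore has $G=-\mu\delta^2K^2+O(k^3\delta^3)$. For large $C$,
$$\min G\le\mu\delta^2(-K^2+\zeta^{2k}/4).\tag{12}$$

*Step 3: no-instances.* Let $G(\beta)<0$, and put $E=\|A\beta-d\|$ and $\omega=\sum_iw_i\max(-\beta_i,0)$. Then $\mathrm{RSS}<1$, so $t>0$ and $E^2<2t$.

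The function $\log(\bar c^2+x^2)$ has Lipschitz constant $1/\bar c$, and $\sum w_i|\beta_i|=t+2\omega$. Thus
$$0>G\ge-\delta t/\bar c+2c\delta t+4c\delta\omega.$$
Since $c>0.7$ and $\bar c\ge0.6$, this gives $\omega<t/10$. The equations give $t\le z_k+K+O(kE)$ and $z_k\le1+\omega+E$. Hence $0.9t\le K+1+O(k\sqrt t)$, and so $t=O(k^2)$.

As $\mathrm{RSS}<1$, we have $\log\mathrm{RSS}-\log\rho_1\ge\delta E^2$. By (11),
$$G\ge-\mu\delta^2t^2+\mu\delta^2\sum_i\ell_i|\beta_i|+\delta E^2+4c\delta\omega-O(k^6\delta^3).\tag{13}$$
Since $G<0$, it follows that $E^2+\omega=O(k^4\delta)$. Therefore (10) applies with
$$\tau=O(k^2\sqrt\delta/\zeta)=O\big(\zeta^{2k}/(Ck^2)\big).$$
Now (13) gives $G\ge\mu\delta^2\{Q(\beta)-K^2\}-O(k^6\delta^3)$. So, for large $C$,
$$G(\beta)\ge\mu\delta^2(-K^2+3\zeta^{2k}/4).\tag{14}$$
This also holds trivially when $G(\beta)\ge0$.

Take $\varepsilon=\mu\delta^2\zeta^{2k}/4$. By (12) and (14), evaluating $G$ at an $\varepsilon$-minimizer to polynomially many digits decides the instance. □

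## 5. Discussion

The results give three descriptions of the same criterion. If a regression explains at most half of the sum of squares, its nonconvexity is harmless. If it explains slightly more, half of all supports can be locally optimal at once, and high-accuracy minimization is NP-hard. Whenever $R^2<1$, such behavior is rare across penalties, and a grid of lasso fits gives a solution of moderate accuracy.

The exact worst-case count between $2^{p-1}+1$ and $2^p$ remains open. Our extremal designs are severely ill-conditioned, so it would be useful to bound the count in terms of the condition number. The lower bound in Theorem 3.2 is proved only for unit weights and $\xi>2n$, and Theorem 4.1 is proved for designs that are not standardized. We do not know whether these restrictions can be removed.
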